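# Independent component analysis of real mixtures: pairwise independent distances suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comon's theorem states that an orthogonal mixture of independent non-constant sources, at most one of them Gaussian, is separated as soon as its outputs are pairwise independent. For real sources and any invertible mixture, we prove that a weaker property is enough. Given two independent observations $z$ and $z'$ of the outputs, it suffices that the distances $|z_i-z_i'|$ be pairwise independent. No moment, density or genericity condition is needed. The underlying result extends the Darmois–Skitovich theorem to distances. If the sources have finite variances, it even suffices that two explicit functions of one variable be constant near the origin, whatever the dimension. For complex sources the distance criterion is proved in the circular case, and a one-sided variant is proved in general.

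*Key words:* Independent components; Identifiability; Darmois–Skitovich theorem; Interpoint distances; Constant regression; Contrast

## 1. Introduction

### 1.1. Problem description

Consider the model
$$z=Bx, \tag{1.1}$$
where the sources $x_1,\dots,x_\rho$ are independent and $B$ is an $N\times\rho$ matrix, $N\ge2$. All quantities are real unless stated otherwise.

Independent component analysis (ICA) rests on Theorem 11 of Comon [2]. It assumes that $B$ is orthogonal, that no source is constant and that at most one is Gaussian. It concludes that pairwise independence of the $z_i$ forces $B=\Lambda P$, with $\Lambda$ diagonal and $P$ a permutation.

Our aim is to weaken the hypothesis on the outputs without giving up any source distribution. We keep only the distances between two observations along each output axis, and discard both their location and their signs.

### 1.2. Organization of the paper

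The rest of this section reviews earlier work and introduces the distances. Section 2 states the results, the main one being Theorem 7. Section 3 derives a contrast, and Section 4 shows that two further weakenings fail. The proofs are collected in the appendix.

### 1.3. Related works

Comon deduced his theorem from that of Darmois [3] and Skitovich [18]: a source entering two independent linear forms is Gaussian. Eriksson and Koivunen gave general identifiability conditions for real [4] and complex [5] mixtures, and Forré [7] gives a recent complete account. The Darmois–Skitovich theorem has been extended to infinite forms [9], to $Q$-independence [11] and to groups; see the introduction of [6]. These results start from a factorization of a joint characteristic function, which becomes a linear equation on taking logarithms.

Mesters and Zwiernik [15] and Ribot, Seigal and Zwiernik [17] weaken independence through zero patterns in cumulant tensors. In particular, pairwise mean independence identifies sufficiently general sources [17]. These authors allow dependent sources, which we do not. On the other hand, they need higher moments and genericity, and their condition cannot replace pairwise independence in Comon's theorem. Indeed, two independent uniform sources on $[-1,1]$, rotated by $\pi/4$, remain pairwise mean independent [17].

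The closest earlier results are the regression characterizations of the Gaussian law [13; 10, Ch. 5]. They assume that one linear form has both linear conditional mean and constant conditional variance given another. Distances provide no such control of the conditional mean. Lukacs [12] studied the independence of a linear and a quadratic statistic, for identically distributed variables.

Distance covariance [19] has been used for ICA in [14]. It relies on doubly centred distances, which involve triples of observations, and it vanishes only under independence. Its use in ICA is therefore covered by Comon's theorem, whereas our condition is not.

Several of our tools are classical. Passing from $x$ to $x-x'$ is a usual first step in proofs of the Darmois–Skitovich theorem. Weighted sums of logarithms of characteristic functions come from the theory of $\alpha$-decompositions of Linnik and Zinger; see [10]. Lemma 4 adapts the Phragmén–Lindelöf proof of Hardy's uncertainty principle [8]. We also use Cauchy's method of majorants, and the integral formula for $|v|$ on which [19] is based.

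### 1.4. Preliminary observations

**DEFINITION 1.** Let $z'$ be an independent copy of $z$, and put $d=z-z'$. The *distances* of $z$ are the variables $\delta_i=|d_i|$. If $z$ has finite variances, define for $s$ near $0$
$$\gamma_p(s)=\sum_{i\ne j}\frac{E[\delta_i^{\,p}\cos(s\delta_j)]}{E[\cos(s\delta_j)]},\qquad p=1,2, \tag{1.2}$$
where the sum runs over ordered pairs.

Pairwise independent components have pairwise independent distances. With finite variances, this makes the conditional mean and variance of each distance given another constant, which in turn makes $\gamma_1$ and $\gamma_2$ constant. For general random vectors, independence of the distances does not even imply decorrelation.

**EXAMPLE 2.** Let $(z_1,z_2)$ take the values $(1,1)$, $(1,-1)$, $(-1,1)$, $(-1,-1)$ with probabilities $7/18$, $5/18$, $5/18$, $1/18$. Then $Ez_1=Ez_2=1/3$ and $Ez_1z_2=-1/9$, so the components are correlated. The signs $z_iz_i'=1-\delta_i$ have mean $1/9$ and their product has mean $1/81$. Hence $\delta_1$ and $\delta_2$ are independent.

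If $\Phi$ is the characteristic function of $(z_1,z_2)$, independence of the distances reads
$$|\Phi(s,t)|^2+|\Phi(s,-t)|^2=2\,|\Phi(s,0)|^2\,|\Phi(0,t)|^2. \tag{1.3}$$
Under (1.1) the left side is a sum of two products. Logarithms do not linearize it, so the classical finite difference argument is unavailable. We shall instead extract from (1.3) an equation of Riccati type, whose quadratic term has a favourable sign for both real and imaginary arguments.

## 2. Statements related to independence of distances

Constants are counted as degenerate Gaussian variables. A source is called *shared* if its column in $B$ has at least two non-zero entries.

### 2.1. Two linear forms

Two lemmas are needed. The first is classical; see [7, 10].

**LEMMA 3** (Cramér). *If a sum of two independent real random variables is Gaussian, then both are Gaussian.*

**LEMMA 4.** *Let $u$ be subharmonic on $\mathbb C$ with $u(0)=0$, and let $a\ge0$. Suppose that $u(s+\mathrm it)\le as^2$ and $u(\mathrm it)\le-at^2$ for all real $s,t$. Then $u(s+\mathrm it)=a(s^2-t^2)$.*

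The next theorem contains the Darmois–Skitovich theorem.

**THEOREM 5.** *Let $x_1,\dots,x_\rho$ be independent real random variables with arbitrary laws, and let $z_1=\sum a_kx_k$ and $z_2=\sum b_kx_k$. If the distances $\delta_1$ and $\delta_2$ are independent, then every $x_k$ with $a_kb_k\ne0$ is Gaussian, and $z_1$ and $z_2$ are independent.*

### 2.2. Two scalar conditions

With finite variances, the conditions on all the pairs can be merged into two.

**THEOREM 6.** *In model (1.1), let the sources have finite variances, and let $\gamma_2$ be constant near $0$. Assume in addition one of the following:*

*(a) $\gamma_1$ is constant near $0$;*

*(b) the characteristic functions of the shared sources have no real zero.*

*Then every shared source is Gaussian, and the $z_i$ are mutually independent.*

Condition (b) holds, for instance, for all infinitely divisible sources.

### 2.3. Separation

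**THEOREM 7.** *Let $x$ have $N\ge2$ independent real components, none constant and at most one Gaussian. Let $C$ be an invertible matrix and $z=Cx$. The following are equivalent:*

*(o) the distances $\delta_i$ are pairwise independent;*

*(i) the $z_i$ are pairwise independent;*

*(ii) the $z_i$ are mutually independent;*

*(iii) $C=\Lambda P$, with $\Lambda$ diagonal and $P$ a permutation.*

*If the sources have finite variances, these properties are also equivalent to:*

*(iv) $\gamma_1$ and $\gamma_2$ are constant near $0$.*

The equivalence of (i), (ii) and (iii) is Comon's theorem. What is new is that (o) or (iv) suffices.

**COROLLARY 8** (Identifiability). *Let $y=Mx=Fz$, where $x$ is as in Theorem 7 and each of $M,F$ has $N$ columns and rank $N$. If $z$ has pairwise independent distances, then $F=M\Lambda P$ for some invertible diagonal $\Lambda$ and some permutation $P$.*

### 2.4. Complex variables

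A complex variable is called Gaussian if its real and imaginary parts are jointly Gaussian. It is called circular if its law is invariant under rotations about $0$.

**THEOREM 9.** *Theorems 5–7 hold for complex sources and coefficients after the following changes.*

- *"$\delta_i$ and $\delta_j$ are independent" becomes "$\delta_i$ is independent of $d_j$, or $\delta_j$ is independent of $d_i$".*
- *In (1.2), $\cos(s\delta_j)$ becomes $\cos\operatorname{Re}(\bar s d_j)$, with $s\in\mathbb C$.*
- *In Theorem 6(b), the characteristic functions are taken on $\mathbb R^2$.*

*If the sources are circular, the first change is unnecessary.*

## 3. An optimization criterion

In the sense of [2], a *contrast* is a functional $\Psi$ of the law of a vector with two properties. It is unchanged by permutations and non-zero scalings of the components, and $\Psi(Cx)\le\Psi(x)$ whenever $x$ has independent components and $C$ is invertible. It is *discriminating* over a class of such $x$ if equality forces $C=\Lambda P$.

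**COROLLARY 10.** *The functional*
$$\Psi(z)=-\sum_{i<j}\ \sup_{u,v}\big|\Pr(\delta_i\le u,\ \delta_j\le v)-\Pr(\delta_i\le u)\Pr(\delta_j\le v)\big|$$
*is a contrast on real random vectors. It is discriminating over the vectors with independent non-constant components of which at most one is Gaussian.*

This contrast is unchanged by strictly increasing transformations of the distances, and it vanishes on the dependent vector of Example 2. It nevertheless separates every source vector covered by Comon's theorem.

## 4. Counterexamples

**EXAMPLE 11** (The moduli $|z_i|$ cannot replace the distances). Let $\phi$ be the standard Gaussian density. Let $h\not\equiv0$ be continuous and odd, with $|h|\le1$ and $\int uh(u)\phi(u)\,du=0$. Give $x_1$ the density $\phi(1+h)$, a skewing device due to Azzalini [1], and give $x_2$ the density $\phi$. Both sources are standardized, and $x_1$ is not Gaussian.

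The perturbation of the joint density is odd under $x\mapsto-x$, while $(|z_1|,|z_2|)$ is an even function of $x$. This pair therefore has the same law as when $h=0$. So $|z_1|$ and $|z_2|$ are independent for every orthogonal $C$.

**EXAMPLE 12** (Constancy of $\gamma_2$ alone is insufficient). Let $x_1$ and $x_2$ be sums of $3$ and $5$ independent fair signs, and let $z_{1,2}=(x_1\pm x_2)/\sqrt2$. Then
$$\sqrt2\,d_1=\sum_{l=1}^{16}e_l,\qquad \sqrt2\,d_2=\sum_{l=1}^{16}c_le_l,$$
where the $e_l$ are independent fair signs, six of the $c_l$ equal $1$ and ten equal $-1$. By exchangeability, $E[e_le_m\mid d_1]$ has the same value $r$ for all $l\ne m$. Thus
$$E[2\delta_2^2\mid d_1]=16+r\big((6-10)^2-16\big)=16.$$
Changing the sign of $x_2$ exchanges the outputs, so $E[2\delta_1^2\mid d_2]=16$ as well. Hence $\gamma_2\equiv16$, although both sources are shared and non-Gaussian. The alternative "(a) or (b)" cannot be deleted from Theorem 6.

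## 5. Conclusions

For real mixtures, pairwise independence in Comon's theorem can be replaced by pairwise independence of distances, with no new restriction on the sources. Under finite variances it can be replaced by the local constancy of two scalar functions.

We have not decided whether $\gamma_1$ alone suffices, nor whether $\gamma_2$ alone suffices for orthogonal mixtures of standardized sources (the variances in Example 12 are unequal). We also do not know whether independent distances suffice for non-circular complex sources. The results concern identifiability, and no claim is made about algorithms or estimation rates.

## 6. Appendix A

### A.1. Notation

Real and complex variables are treated together, as vectors in $\mathbb R^\nu$ with $\nu=1$ or $2$. A scalar $b$ acts as a linear map with $b^Tb=|b|^2I$. A dot denotes the Euclidean product, extended bilinearly to complex vectors. The symbol $\int d\theta$ denotes the uniform average over the unit sphere of $\mathbb R^\nu$, which is $\{\pm1\}$ when $\nu=1$.

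Consider finitely many independent variables $X_k$ whose characteristic functions $f_k$ are *non-negative*. Such variables are symmetric, and the differences $x_k-x_k'$ are of this kind. Consider also linear forms
$$T=\sum_k a_kX_k,\qquad V_\alpha=\sum_k b_{\alpha k}X_k,\qquad V=(V_1,\dots,V_m).$$

Call $k$ *active* if $a_k\ne0$ and $b_{\alpha k}\ne0$ for some $\alpha$. Number the active indices $1,\dots,n$. We assume $n\ge1$, since the theorems are trivial otherwise. Rescale the active variables so that $a_k=1$. The map $A_k:v\mapsto(b_{\alpha k}v)_\alpha$ then satisfies $A_k^TA_k=\beta_kI$ with $\beta_k>0$.

From now on, sums and products over $k$ run over the active indices unless stated otherwise. Put
$$S=\sum_kX_k,\qquad W=\sum_kA_kX_k.$$
Then $T=S+T_0$ and $V=W+V_0$, where $(S,W)$, $T_0$ and $V_0$ are independent and have non-negative characteristic functions.

Theorems 5 and 6 will both be reduced to the following condition, in which $c=E|W|^2$:
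$$E|X_k|^2<\infty\ \ (k\le n),\qquad E\big[|W|^2\cos(\omega\cdot S)\big]=c\,E[\cos(\omega\cdot S)]\ \text{ for small }\omega. \tag{A.1}$$

### A.2. Proof of Lemma 4

The function $v=u-a(s^2-t^2)$ is subharmonic. It satisfies $v\le at^2$ everywhere and $v\le0$ on the imaginary axis. Since $v(0)=0$, the maximum principle shows that it is enough to prove $v\le0$. This is clear if $a=0$.

Let $a>0$ and $\varepsilon>0$, and consider the subharmonic function $v-\varepsilon st$ in the closed first quadrant. It is non-positive where $at\le\varepsilon s$ and where $s=0$. The remaining region is a sector of opening strictly less than $\pi/2$.

By the Phragmén–Lindelöf theorem [16, Section 2.3], a subharmonic function in such a sector is non-positive if its boundary upper limits are non-positive and it is bounded above by a multiple of $s^2+t^2$. Hence $v\le\varepsilon st$ in the quadrant, and we let $\varepsilon\to0$. The other quadrants follow by reflection. □

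### A.3. Exponential moments

**LEMMA 13.** *Under (A.1), for $k\le n$ and $w\in\mathbb R^\nu$,*
$$Ee^{w\cdot X_k}\le\exp\big(c|w|^2/(2\beta_k)\big).$$
*Moreover $E[|W|^2e^{w\cdot S}]=c\,Ee^{w\cdot S}$ for every $w\in\mathbb C^\nu$.*

*Proof.* Fix a unit vector $\theta$, and put $\xi_k=\theta\cdot X_k$ and $\xi=\theta\cdot S$.

*Step 1: moments.* We show by induction on $q$ that
$$E[|X_k|^2\xi_k^{2q}]<\infty\ \ (k\le n),\qquad E[|W|^2\xi^{2q}]=c\,E\xi^{2q}. \tag{A.2}$$
This holds for $q=0$. If it holds for $q-1$, then $E\xi_k^{2q}<\infty$, so $E\cos(s\xi)$ is of class $C^{2q}$ in $s$. By (A.1), the Fourier transform of the finite positive symmetric measure $E[|W|^2\mathbf 1_{\xi\in\,\cdot}]$ is of class $C^{2q}$ near $0$. This measure therefore has a finite moment of order $2q$, and differentiation gives the equality in (A.2).

By Fubini's theorem, we can fix the variables other than $X_k$ so that
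$$E\big[|A_kX_k+v|^2(\xi_k+e)^{2q}\big]<\infty$$
for some constants $v,e$. When $|\xi_k|$ is large, so is $|X_k|$, and the integrand exceeds a positive multiple of $|X_k|^2\xi_k^{2q}$. When $|\xi_k|$ is bounded, $|X_k|^2\xi_k^{2q}$ is at most a multiple of $|X_k|^2$. This completes the induction.

*Step 2: majorants.* Expand
$$M_k=Ee^{s\xi_k},\qquad G_k=E[X_ke^{s\xi_k}],\qquad H_k=E[|X_k|^2e^{s\xi_k}]$$
as formal power series in $s$. The odd-order counterparts of the equality in (A.2) hold by symmetry. Expanding $|W|^2$ therefore gives the formal identity
$$\sum_k\beta_kH_k\prod_{l\ne k}M_l+\sum_{k\ne l}(A_kG_k)\cdot(A_lG_l)\prod_{h\ne k,l}M_h=c\prod_kM_k. \tag{A.3}$$

The series $M_k$ and $H_k$ are even with non-negative coefficients, and $G_k$ is odd. Put $Q_k=\int_0^sH_k$. For odd $q$ we have $|E[X_k\xi_k^q]|\le E[|X_k|^2\xi_k^{q-1}]$. So the norm of each coefficient of $G_k$ is at most the corresponding coefficient of $Q_k$.

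Write $\ll$ for coefficientwise inequality. From (A.3) and $M_k'=\theta\cdot G_k$ we get
$$\beta_jQ_j'\ll c\prod_kM_k+\sum_{k\ne l}\sqrt{\beta_k\beta_l}\;Q_kQ_l\prod_{h\ne k,l}M_h,\qquad M_j'\ll Q_j.$$
Let $Y=\sum_k(M_k+Q_k)$. Since $Y(0)=n\ge1$, it follows that $Y'\ll\kappa Y^{n+1}$ for some constant $\kappa>0$.

Let $R$ be the radius of convergence of $Y$, and take $r=0$ or $0<r<R$. The series $\kappa Y^{n+1}-Y'$ has non-negative coefficients, so the same domination holds for the expansions at $r$. By induction on the order, the Taylor coefficients of $Y(r+h)$ are at most those of
$$Z(h)=\big(Y(r)^{-n}-n\kappa h\big)^{-1/n},$$
which solves $Z'=\kappa Z^{n+1}$ with $Z(0)=Y(r)$. Series with non-negative terms may be rearranged, so
$$R\ge r+\frac1{n\kappa Y(r)^n}. \tag{A.4}$$
Thus $R>0$, and if $R$ is finite then $Y$ is unbounded on $[0,R)$.

*Step 3: global bound.* For $0\le s<R$ the series converge to the expectations that define them. Let $\mu_k(s)$ and $\Gamma_k(s)$ be the mean and covariance of $X_k$ under the weight $e^{s\xi_k}/M_k(s)$. Dividing (A.3) by $\prod M_k$ gives
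$$\sum_k\beta_k\operatorname{tr}\Gamma_k+\Big|\sum_kA_k\mu_k\Big|^2=c.$$
Hence $\operatorname{tr}\Gamma_k\le c/\beta_k$. Now $\mu_k(0)=0$, $\mu_k'=\Gamma_k\theta$ and $(\log M_k)'=\theta\cdot\mu_k$. Therefore
$$|\mu_k(s)|\le cs/\beta_k,\qquad \log M_k(s)\le cs^2/(2\beta_k).$$
Since $H_k=M_k(\operatorname{tr}\Gamma_k+|\mu_k|^2)$, the function $Y$ is bounded on $[0,R)$ if $R$ is finite. So $R=\infty$.

As $\theta$ was arbitrary, both assertions hold for real $w$. Both sides of the asserted identity are then entire in $w$, so it holds on $\mathbb C^\nu$. □

### A.4. The case without real zeros

**LEMMA 14.** *Assume (A.1), and assume that $f_1,\dots,f_n$ have no zero in $\mathbb R^\nu$. Then $X_1,\dots,X_n$ are Gaussian and $\operatorname{Cov}(W,S)=0$.*

*Proof.* Put $M_k(w)=Ee^{w\cdot X_k}$ on $\mathbb C^\nu$. On $\mathbb R^\nu$ define the smooth real functions $K_k=\log M_k$ and $\psi_k=\log f_k$. By Lemma 13, identity (A.3) holds on $\mathbb C^\nu$ with $G_k=\nabla M_k$ and $H_k=\Delta M_k$. Divide it by $\prod M_k$, first for real $w$ and then for $w=\mathrm i\omega$. This gives, on all of $\mathbb R^\nu$,
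$$\sum_k\beta_k\Delta K_k+\Big|\sum_kA_k\nabla K_k\Big|^2=c,\qquad \sum_k\beta_k\Delta\psi_k+\Big|\sum_kA_k\nabla\psi_k\Big|^2=-c. \tag{A.5}$$
Put $a=c/(2\nu)$. By (A.5), the functions
$$\sum_k\beta_kK_k(w)-a|w|^2\qquad\text{and}\qquad\sum_k\beta_k\psi_k(\omega)+a|\omega|^2$$
are superharmonic. They vanish at $0$, so their averages over spheres centred at $0$ are non-positive.

For $\zeta\in\mathbb C$ define
$$u(\zeta)=\sum_k\beta_k\int\log|M_k(\zeta\theta)|\,d\theta.$$
The integrands are subharmonic in $\zeta$ and locally uniformly bounded above. Hence $u$ is subharmonic, and $u(0)=0$. The bounds on spherical averages, together with $|M_k((s+\mathrm it)\theta)|\le M_k(s\theta)$, give
$$u(s+\mathrm it)\le u(s)\le as^2,\qquad u(\mathrm it)\le-at^2.$$
By Lemma 4, $u=a\operatorname{Re}\zeta^2$. In particular, $u$ has average $0$ on every circle $|\zeta|=r$.

By Jensen's formula, the average of $\log|M_k(\zeta\theta)|$ on such a circle is non-negative, and it is positive if there is a zero inside. Taking $r=1,2,\dots$ shows that, for almost every $\theta$, the function $\zeta\mapsto M_k(\zeta\theta)$ has no zero. It has order at most $2$ by Lemma 13. By Hadamard's theorem it is the exponential of a polynomial of degree at most $2$.

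Thus $\theta\cdot X_k$ is Gaussian for almost every $\theta$, and for every $\theta$ by continuity. So $X_k$ is Gaussian, say with covariance $\Sigma_k$. The first equation in (A.5) now says that $|\sum A_k\Sigma_kw|^2$ does not depend on $w$. Hence $\operatorname{Cov}(W,S)=\sum A_k\Sigma_k=0$. □

### A.5. Proof of Theorem 5 and of its complex form

Take $X_k=x_k-x_k'$, $T=d_1$, $m=1$ and $V=d_2$, and rescale as in A.1.

We may assume that $|V|$ is independent of $T$. In the general complex case this is the hypothesis, after exchanging the two forms if necessary. In the real case, the law of $(T,|V|)$ is invariant under $T\mapsto-T$, and in the circular case it is invariant under rotations of $T$. In these two cases, independence from $|T|$ therefore implies independence from $T$.

Let $g$ be the characteristic function of $V_0$, and let
$$\Pi(\omega,\tau)=\prod_kf_k(\omega+A_k^T\tau)\ge0$$
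be that of $(S,W)$. The variable $\int e^{\mathrm it\theta\cdot V}d\theta$ is a function of $|V|$, so it is independent of $e^{\mathrm i\omega\cdot T}$. Cancelling the characteristic function of $T_0$, we obtain for small $\omega$ and all real $t$
$$\int g(t\theta)\,\big[\Pi(\omega,t\theta)-\Pi(\omega,0)\,\Pi(0,t\theta)\big]\,d\theta=0. \tag{A.6}$$

*Step 1: finite variances.* The functions $\psi_k=\log f_k$ are bounded near $0$. For small $t$, let $\pi_t$ be the probability measure proportional to $g(t\theta)\Pi(0,t\theta)\,d\theta$. It is symmetric, with density at least $1/2$. By (A.6), the ratio $\Pi(\omega,t\theta)/[\Pi(\omega,0)\Pi(0,t\theta)]$ has mean $1$ under $\pi_t$. Jensen's inequality gives
$$\sum_k\int\big[\psi_k(\omega+tA_k^T\theta)-\psi_k(\omega)\big]\,d\pi_t\le\sum_k\int\psi_k(tA_k^T\theta)\,d\pi_t.$$
Integrate in $\omega$ against a fixed smooth probability density $\chi$ supported near $0$. The left side becomes
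$$\sum_k\int\psi_k(\omega)\int\big[\chi(\omega-tA_k^T\theta)-\chi(\omega)\big]\,d\pi_t\,d\omega.$$
This is $O(t^2)$, because the symmetry of $\pi_t$ removes the linear term. Since $-\psi_k\ge1-f_k\ge0$, we obtain for each active $k$
$$\int E\big[1-\cos(t\theta\cdot A_kX_k)\big]\,d\theta=O(t^2).$$
Fatou's lemma gives $E|X_k|^2<\infty$.

*Step 2: condition (A.1).* The function $\Pi$ is now of class $C^2$. The function $D(\tau)=\Pi(\omega,\tau)-\Pi(\omega,0)\Pi(0,\tau)$ vanishes at $0$. Only its even part contributes to (A.6), because $g$ is even. Divide (A.6) by $t^2$ and let $t\to0$. Since $g(t\theta)\to1$ uniformly in $\theta$, we get $\Delta D(0)=0$, which is the identity in (A.1).

*Step 3: absence of real zeros.* By Lemma 13 the active $f_k$ are real analytic, so (A.6) holds for all $\omega\in\mathbb R^\nu$. Suppose that $\Pi(\omega_0,0)=0$. At $\omega=\omega_0$ the integrand in (A.6) is continuous and non-negative, and $g>0$ near $0$. Hence $\Pi(\omega_0,\tau)=0$ for all small $\tau$.

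But each factor $\tau\mapsto f_k(\omega_0+A_k^T\tau)$ is real analytic, and it takes the value $1$ because $A_k$ is invertible. The product of these factors cannot vanish on an open set. So no active $f_k$ has a real zero.

*Step 4: conclusion.* By Lemma 14 the active $X_k$ are Gaussian. Lemma 3, applied to each real projection, shows that the corresponding $x_k$ are Gaussian. In terms of the original coefficients, $\operatorname{Cov}(W,S)=0$ reads
$$\sum_{k:\,a_kb_k\ne0}b_k\operatorname{Cov}(x_k)\,a_k^T=0. \tag{A.7}$$
The contributions of these sources to $z_1$ and $z_2$ are thus jointly Gaussian and uncorrelated, hence independent. Every other source enters at most one of the two forms. So $z_1$ and $z_2$ are independent. □

### A.6. Proof of Theorem 6 and of its complex form

Let $X^{(1)},\dots,X^{(N)}$ be independent copies of $x-x'$, and put $d^{(j)}=BX^{(j)}$. Apply A.1 to the $N\rho$ variables $X_k^{(j)}$, with
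$$T=\sum_jd_j^{(j)},\qquad V_\alpha=d_i^{(j)}\quad\text{for }\alpha=(i,j),\ i\ne j.$$
The variable $X_k^{(j)}$ is active exactly when $x_k$ is shared and $B_{jk}\ne0$. Independence of the copies and symmetry give, for small $\omega$,
$$E\Big[\sum_\alpha|V_\alpha|^p\,e^{\mathrm i\omega\cdot T}\Big]=\gamma_p(\omega)\,Ee^{\mathrm i\omega\cdot T}. \tag{A.8}$$
For $p=2$, insert $V=W+V_0$ and $T=S+T_0$, and use $EV_0=0$. This gives
$$\gamma_2(\omega)=E|V_0|^2+\frac{E[|W|^2\cos(\omega\cdot S)]}{E[\cos(\omega\cdot S)]}.$$
Constancy of $\gamma_2$ therefore yields (A.1), and Lemma 13 applies.

In case (b), the active $f_k$ have no real zero by assumption. We now prove the same in case (a).

Use the single numbering and the rescaling of A.1. Let $S_\alpha$ be the sum of the active $X_k$ with $b_{\alpha k}\ne0$, and put
$$h_\alpha(\omega)=E\big[|V_\alpha|\cos(\omega\cdot S_\alpha)\big],\qquad q_\alpha(\omega)=E\cos(\omega\cdot S_\alpha)=\prod_{k\le n:\,b_{\alpha k}\ne0}f_k(\omega).$$
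Both functions are real analytic on $\mathbb R^\nu$, by Lemma 13 and the Cauchy–Schwarz inequality.

The variable $T-S_\alpha$ is independent of $(S_\alpha,V_\alpha)$. So (A.8) gives $\gamma_1=\sum_\alpha h_\alpha/q_\alpha$ near $0$. Clearing denominators and continuing analytically, we find that
$$\sum_\alpha\frac{h_\alpha(\omega)}{q_\alpha(\omega)}=\gamma_1(0) \tag{A.9}$$
on the dense open set $\Omega$ where all the active $f_k$ are positive.

Suppose that $\omega_0\notin\Omega$. Then $q_\alpha(\omega_0)=0$ for at least one $\alpha$. Consider any such $\alpha$. The characteristic function of $(S_\alpha,V_\alpha)$ at $(\omega_0,\tau)$ is
$$\Phi_\alpha(\tau)=g_\alpha(\tau)\prod_{k\le n:\,b_{\alpha k}\ne0}f_k(\omega_0+b_{\alpha k}^T\tau)\ge0,$$
where $g_\alpha$ is the characteristic function of the inactive part of $V_\alpha$. The factor $g_\alpha$ is positive near $0$, and the other factors are real analytic and not identically zero. Hence $\Phi_\alpha\not\equiv0$.

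By homogeneity and rotation invariance, there is a constant $\kappa_\nu>0$ such that
$$|v|=\kappa_\nu\int_{\mathbb R^\nu}\frac{1-\cos(\tau\cdot v)}{|\tau|^{\nu+1}}\,d\tau.$$
Insert this into $h_\alpha$. Fubini's theorem applies because $E|V_\alpha|<\infty$, and $q_\alpha(\omega_0)=0$ gives
$$h_\alpha(\omega_0)=-\frac{\kappa_\nu}2\int_{\mathbb R^\nu}\frac{\Phi_\alpha(\tau)+\Phi_\alpha(-\tau)}{|\tau|^{\nu+1}}\,d\tau<0.$$
Now let $\omega\to\omega_0$ within $\Omega$. Every term of (A.9) with $q_\alpha(\omega_0)=0$ tends to $-\infty$, and the other terms stay bounded. This contradiction shows that $\Omega=\mathbb R^\nu$.

In both cases, Lemmas 14 and 3 show that the shared sources are Gaussian. In the original notation, the block $\alpha=(i,j)$ of $\operatorname{Cov}(W,S)=0$ reads
$$\sum_{k\text{ shared}}B_{ik}\operatorname{Cov}(x_k)\,B_{jk}^T=0,\qquad i\ne j. \tag{A.10}$$
The contribution of the shared sources to $z$ is thus a Gaussian vector with independent components. Every other source enters at most one output. So the $z_i$ are mutually independent. □

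### A.7. Proofs of Theorems 7 and 9

The implications (iii) ⇒ (ii) ⇒ (i) ⇒ (o) are immediate, and so is (i) ⇒ (iv) under finite variances.

Assume (o) or (iv). Every shared source is then Gaussian, by Theorem 5 applied to each pair or by Theorem 6. So at most one source is shared. Suppose that $x_k$ is shared and enters both $z_i$ and $z_j$. Then (A.7) or (A.10) reduces to
$$C_{ik}\operatorname{Cov}(x_k)\,C_{jk}^T=0.$$
Both coefficients are invertible, so $x_k$ is constant, which is excluded. Each column of $C$ thus has at most one non-zero entry. Since $C$ is invertible, (iii) follows.

This argument and those of A.5 and A.6 are valid for $\nu=2$, which proves Theorem 9. □

### A.8. Proofs of Corollaries 8 and 10

In Corollary 8, the support of $x$ spans $\mathbb R^N$, because the components are independent and non-constant. Hence the range of $M$ lies in that of $F$. It follows that $M=FC$ with $C$ invertible, and $z=Cx$. By Theorem 7, $C$ is a scaled permutation. So is its inverse, and $F=MC^{-1}$.

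In Corollary 10, the invariances are clear from the formula. Also $\Psi\le0$, with equality exactly when the distances are pairwise independent. If $x$ has independent components, then $\Psi(Cx)\le0=\Psi(x)$. For $x$ in the stated class, equality gives $C=\Lambda P$ by Theorem 7. □
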